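\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{D_{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{What Can Be Estimated in the Sublinear Data Regime?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
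\maketitle

\begin{abstract}
Kong and Valiant showed that the error of the best linear least-squares predictor in $d$ dimensions can be estimated from $o(d)$ examples, and asked which other model classes and losses allow this. We answer the question in two general settings. In the first, the data is uniform on the sphere and carries arbitrary labels from a finite set. For \emph{every} rotation-invariant model class and bounded loss, the minimax error of estimating the optimal risk from $d^a$ examples, $0<a<1$, is asymptotically a step function of $a$ that can jump only at $\frac12,\frac23,\frac34,\ldots$. We identify the height of each step and show that one family of statistics, indexed by trees, always attains it. In the second setting the data distribution is unknown and need not be Gaussian, and the predictors depend on boundedly many linear features, as halfspaces and neural networks of fixed width do. Here we give a formula for a sharp accuracy threshold: any larger error is achievable with $d^{1-\Omega(1)}$ examples, and any smaller error requires $\Omega(d)$. For the classification error of the best halfspace on arbitrarily labeled Gaussian data, the threshold is $0.13048\ldots$. Under Massart noise or an unknown monotone link it is zero, even for log-concave data.
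\end{abstract}

\section{Introduction}

Which facts about a learning problem can be read from a sample that is too small to learn from? Kong and Valiant~\cite{KV}, extending work of Dicker~\cite{Dicker}, showed that the optimal risk, or ``learnability'', is sometimes one of them. They estimate the variance explained by the best linear function from $O(\sqrt d)$ examples if the data is isotropic. If the covariance is unknown, $d^{1-c(\eps)}$ examples give error $\eps$ in the linear and logistic models. The first open direction they list is to treat general model classes and general losses.

Consider a basic case. The data $x\in\R^d$ is standard Gaussian, the label $y\in\{\pm1\}$ depends on $x$ arbitrarily, and we want the classification error of the best halfspace. Guessing $1/4$ is always correct to within $1/4$. With $O(d)$ examples we can achieve any constant accuracy. What is possible in between? We show that additive error $0.131$ is achievable with $O(d^{1-c})$ examples for a constant $c>0$, whereas additive error $0.130$ requires $\Omega(d)$.

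This is one instance of a general theory, which has three parts. 1)~On the sphere, the rotation-invariant information in a polynomially sublinear sample is carried by finitely many numbers, which we call \emph{tree densities}. No low-dimensional or parametric structure is assumed of the labels. 2)~As a result, one estimator is asymptotically minimax for all rotation-invariant model classes and bounded losses, and the only sample complexity exponents below one are $1-1/m$ for integers $m$. 3)~For predictors with boundedly many linear features, and for broad families of unknown data distributions, a geometric criterion decides whether $d^{1-\Omega(1)}$ examples suffice or $\Omega(d)$ are needed. All our lower bounds are information theoretic.

\subsection{Motivating Application: Pilot studies}

One application proposed in~\cite{KV} is to judge a dataset from a small pilot sample before paying for the rest. On the sphere, our results say how large a pilot should be. For example, growing it from a large multiple of $\sqrt d$ to $d^{0.66}$ examples brings essentially no gain in worst-case accuracy, whichever model class is being considered. They also say what to report. A list of numbers whose length is independent of $d$ yields near-optimal estimates for all model classes simultaneously.

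\subsection{Summary of Results}

Labels lie in a fixed finite set $Y$. A \emph{tree} $\tau$ is a finite tree in which each vertex $v$ has a color $c_v\in Y$, and $|\tau|$ is its number of vertices. Its \emph{density} in a distribution $P$ on $\R^d\times Y$ is
\begin{equation}\label{eq:density}
t_\tau(P)=\E\Big[\prod_{\text{vertices }v}\1\{y_v=c_v\}\prod_{\text{edges }uv}\ip{x_u,x_v}\Big],
\end{equation}
where the $(x_v,y_v)$ are independent draws from $P$. Given a quantity to be estimated and a family of distributions, $\err(n)$ is the infimum of those $\eps$ for which some estimator using $n$ examples is within $\eps$ with probability at least $2/3$, for every member of the family.

Let $\sigma$ be the uniform distribution on the sphere of radius $\sqrt d$. A \emph{labeling} is any distribution $P$ of $(x,y)$ with $x\sim\sigma$. We write $p_y(x)$ for the probability of label $y$ at $x$. Call a real function $\Phi$ of labelings \emph{admissible} if it is unchanged by orthogonal transformations of $x$ (``rotations'') and satisfies $|\Phi(P)-\Phi(Q)|\le\sqrt{\TV(P,Q)}$. The main example is
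\[
\opt(P)=\inf_{h\in H}\E[\mathrm{loss}(h(x),y)],
\]
where the loss takes values in $[0,1]$ and $H$ is any class closed under rotations. Thus $H$ may consist of halfspaces, polynomial threshold functions, convex sets, or fully connected networks whose width and depth grow with $d$. Define
\[
\omega_m(\Phi)=\sup\big\{|\Phi(P)-\Phi(Q)|:\ P,Q\text{ are labelings with }t_\tau(P)=t_\tau(Q)\text{ for all }|\tau|\le m\big\}.
\]

\begin{theorem}\label{thm:main}
For every $m\ge1$ and $\eps>0$ there are $C,c,d_0>0$, depending only on $m,\eps,|Y|$, with the following property. If $d\ge d_0$ and
\[
C\,d^{1-\frac1m}\le n\le c\,d^{1-\frac1{m+1}},
\]
then every admissible $\Phi$ satisfies $|\err(n)-\frac12\omega_m(\Phi)|\le\eps$ over the family of all labelings. The upper bound is attained by Algorithm~1.
\end{theorem}

Since $\err(n)$ is nonincreasing, we obtain:

\begin{cor}\label{cor:quant}
If admissible functions $\Phi_d$ can be estimated to error $\eps$ from $o(d^{1-1/(m+1)})$ examples, then for every $\eps'>\eps$ they can be estimated to error $\eps'$ from $O(d^{1-1/m})$ examples, for all large $d$.
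\end{cor}

Each of these exponents occurs for some $\Phi$ (Section~\ref{sec:est}). We work on the sphere because, for Gaussian data, $\|x\|$ acts as an extra label with infinitely many values. The core of Theorem~\ref{thm:main} is the following statement. Let $\mu_P^n$ be the law of $n$ examples from $P$ after one uniformly random rotation has been applied to all of them.

\begin{theorem}\label{thm:trees}
Let $P,Q$ be labelings with $p_y,q_y\ge\eta>0$ everywhere, and suppose that $t_\tau(P)=t_\tau(Q)$ for all $|\tau|\le m$. Then, with $C$ depending only on $m,\eta,|Y|$,
\[
\TV(\mu_P^n,\mu_Q^n)^2\le C\Big(\frac{n^{m+1}}{d^m}+\frac nd\Big).
\]
\end{theorem}

\subsubsection{Unknown Data Distributions}

Our second setting allows unknown covariance and non-Gaussian data, and covers every sample size $n=o(d)$. A \emph{design family} consists of a weakly closed set of distributions on $\R^d$ for each $d\ge0$, such that:
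\begin{itemize}
\item for a fixed $K$, every member has $\E\exp(|\ip{a,x}|/K)\le2$ for all unit vectors $a$;
\item the family is closed under $x\mapsto Bx$ for matrices $B$ with orthonormal rows, and under appending an independent $N(0,1)$ coordinate.
\end{itemize}
Examples are the standard Gaussians, and the centered Gaussian or centered log-concave distributions with covariance between $I/\kappa$ and $\kappa I$. Let $\cA$ be the \emph{agnostic} family, consisting of all laws of $(x,y)$ whose $x$-marginal is in the design family. For a subspace $V$, let $x_V$ be the projection of $x$ onto $V$, and let $P_V$ be the law of $(x_V,y)$ in any orthonormal coordinates of $V$.

Fix $r$, a set $F$ of functions on $\R^r$, and a nonnegative loss. The model class consists of the predictors $f(Bx+b)$ with $f\in F$, $B\in\R^{r\times d}$, $\|B\|_{op}\le1$ and $b\in\R^r$. We assume that in each fixed dimension $\opt$ is finite and weakly continuous on $\cA$. This holds if the functions $\mathrm{loss}(f(\cdot),y)$ are uniformly bounded and Lipschitz, as for networks of fixed size with bounded weights and a bounded Lipschitz loss. For the three examples of design families, it also holds for the 0--1 loss of halfspaces and of Boolean functions of $r$ halfspaces. The reason is that weak convergence to an absolutely continuous limit is uniform over convex sets~\cite{Rao}.

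To allow assumptions on the labels, call $\cP\subseteq\cA$ a \emph{label model} if it is weakly closed in each dimension, and each $P\in\cP$ has a subspace $W(P)$ of dimension at most $r$ such that $P_V\in\cP$ and $\opt(P_V)=\opt(P)$ for all $V\supseteq W(P)$. The family $\cA$ is itself a label model: choose $W$ to minimize the continuous function $\opt(P_W)$ over subspaces of dimension $\min(r,d)$.

\begin{definition}
A subspace $V$ is \emph{saturated} for $P$ if $\E[x_{V^\perp}\mid x_V,y]=0$. The \emph{gap} of a label model is
\[
\Gamma(\cP)=\sup\{\opt(P_V)-\opt(P):\ P\in\cP,\ V\text{ is saturated for }P\}.
\]
\end{definition}

\begin{theorem}\label{thm:gap}
For every $\eps>0$ the following hold.
\begin{itemize}
\item[(a)] For every label model $\cP$ there is an $m$ such that Algorithm~1 estimates $\opt$ over $\cP$ to error $\frac12\Gamma(\cP)+\eps$, using $O(d^{1-1/m})$ examples and polynomial time.
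\item[(b)] Estimating $\opt$ over $\cA$ to error $\frac12\Gamma(\cA)-\eps$ requires $\Omega(d)$ examples.
\end{itemize}
\end{theorem}

So in the agnostic setting three statements are equivalent: every constant accuracy is achievable with $o(d)$ examples; every constant accuracy is achievable with $d^{1-\Omega(1)}$ examples; and $\Gamma(\cA)=0$. Least squares has gap zero, by Jensen's inequality. At the other extreme are intersections of two halfspaces on Gaussian data. If $y$ is the indicator of a symmetric slab of mass $1/2$, then $V=\{0\}$ is saturated. The gap is therefore $1/2$, and with $o(d)$ examples nothing beats guessing $1/4$.

\subsubsection{The Binary Classification Setting}

Now let $Y=\{\pm1\}$, and let $\opt$ be the classification error of the best halfspace $\sgn(\ip{w,x}+b)$. For $z\sim N(0,1)$ put
\[
\eps_*=\tfrac14-\Pr\big[z>\sqrt{2\ln2}\,\big]=0.13048\ldots.
\]

\begin{cor}\label{cor:half}
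Let $x$ be a centered Gaussian with unknown covariance between $I/\kappa$ and $\kappa I$, and let the labels be arbitrary. For each $\eps>\eps_*$, $\opt$ can be estimated to error $\eps$ from $d^{1-\Omega(1)}$ examples. For each $\eps<\eps_*$, $\Omega(d)$ examples are necessary, even when $\kappa=1$.
\end{cor}

The classification theorem of~\cite{KV} assumes Gaussian data, the logistic link, and balanced classes. For well-conditioned data, the next result relaxes the first assumption to log-concavity and removes the other two.

\begin{cor}\label{cor:noise}
Let $x$ have an unknown centered log-concave distribution with covariance between $I/\kappa$ and $\kappa I$. Suppose that for an unknown unit vector $w$, either
\begin{itemize}
\item[(a)] $\E[y\mid x]=g(\ip{w,x})$ for an unknown nondecreasing function $g$; or
\item[(b)] $\Pr[y\ne\sgn\ip{w,x}\mid x]\le\beta$ for a fixed $\beta<1/2$ (Massart noise).
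\end{itemize}
Then for each $\eps>0$, $\opt$ can be estimated to error $\eps$ from $d^{1-\Omega(1)}$ examples.
\end{cor}

\subsection{Related Work}

The closest work is~\cite{KV}. Its estimators of $\beta^T\Sigma^k\beta$ are sums over paths, and our statistics extend them to trees. Its lower bounds build on Verzelen and Gassiat~\cite{VG}, who bound the total variation distance between specially constructed mixtures of Gaussian linear models whose path moments agree. That bound has the form of the first term in Theorem~\ref{thm:trees}. Its proof relies on the joint Gaussianity of data and labels, whereas Theorem~\ref{thm:trees} concerns arbitrary labelings.

In property testing, halfspaces can be tested from about $\sqrt d$ random examples under Gaussian and other rotation-invariant distributions~\cite{BBBY,Harms}. Chen, Ferreira Pinto, Harms and Servedio~\cite{CFHS} recently showed that $\Omega(d^{2/3})$ examples are needed once the covariance is slightly perturbed. With no distributional assumption, $\Theta(d)$ are needed~\cite{CFHPS}. These results concern one property and do not estimate the distance to it. Theorem~\ref{thm:main} is closer in spirit to the general characterizations known for symmetric properties of discrete distributions~\cite{PV}, for parameters of dense graphs~\cite{BCLSV}, and for properties testable from constantly many examples~\cite{BY}. Like the canonical tester of~\cite{PV}, Algorithm~1 examines all distributions consistent with a list of statistics.

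Graph-indexed invariants are a standard tool in the study of low-degree polynomials~\cite{KMW}. Montanari and Wein~\cite{MW} showed that trees are optimal among constant-degree polynomials for rank-one matrix estimation. Low-degree lower bounds for testing one planted model against another appear in~\cite{RSWY,SGSW}. Theorem~\ref{thm:trees} compares two planted models, but holds against all tests. Its proof uses a leave-one-out step in the style of the cavity method.

Saturated subspaces are those at which iterated inverse regression~\cite{Li} stops. They arise in work on \emph{learning} Gaussian multi-index models~\cite{Troiani,DIKZ,DLB}; in the language of~\cite{DLB}, they have relative generative leap greater than one. Theorem~\ref{thm:gap}(b) uses the hidden-subspace construction of~\cite{DKS} with a conditioned second moment, as in~\cite{PWBM}. The calculation of $\eps_*$ draws on the link between agnostic learning and $L^1$ polynomial approximation~\cite{KKMS,DKPZ}.

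\subsection{Future Directions and Limitations}

\textbf{Explicit constants:} We use compactness, and so obtain no explicit dependence on $\eps$. The last step of Algorithm~1 is a finite lookup table, which we do not construct. In Theorem~\ref{thm:gap} this table is independent of $d$. In Theorem~\ref{thm:main} it may depend on $d$, and we make no claim about running time.

\smallskip\noindent\textbf{Remaining regimes:} Theorem~\ref{thm:main} does not describe the transitions at $n=\Theta(d^{1-1/m})$, or sample sizes $d^{1-o(1)}$. Theorem~\ref{thm:gap} gives the limiting accuracy for unknown data distributions, but not the individual steps.

\section{The Estimators}

\subsection{Intuition for the Role of Trees}

The following count is only heuristic. A rotation-invariant statistic is a function of the labels and the inner products $\ip{x_i,x_j}$, and monomials in these are indexed by graphs. Take a connected graph with $s$ vertices and $e$ edges. Each inner product has size about $\sqrt d$, so the average of the centered monomial over all $n^s$ placements has variance about $d^e/n^s$. The labels move its mean by $O(1)$. When $n\ll d$, the statistic is therefore informative only if $e<s$, which means that the graph is a tree. A tree becomes informative at $n\approx d^{1-1/s}$.

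The difficulty is to rule out all other tests. When $n\gg\sqrt d$, both $\mu_P^n$ and $\mu_Q^n$ are typically far from pure noise, so we cannot compare each to a product distribution. Instead we bound the Fisher information along the segment from $P$ to $Q$. We reduce this to the question of how well the data predicts a rotated tensor. Leaving out one example then yields a recursion in which each step costs a factor $n/d$ and adds at most one vertex to a tree.

\subsection{The Tree Estimator}\label{sec:est}

Write $\1_y$ for the indicator that the label equals $y$. For a rooted tree $\tau$ with root color $y$ and branches $\tau_1,\ldots,\tau_s$, where $s\ge0$, define the \emph{tree vector} $v_\tau$ recursively by the first formula below. Integrating~\eqref{eq:density} from the leaves gives the second, for any choice of root:
\begin{equation}\label{eq:rec}
v_\tau(P)=\E\Big[\1_y\,x\prod_l\ip{v_{\tau_l}(P),x}\Big],\qquad t_\tau(P)=\E\Big[\1_y\prod_l\ip{v_{\tau_l}(P),x}\Big].
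\end{equation}
Also, $\ip{v_\tau,v_{\tau'}}$ is the density of the tree formed by joining the two roots with an edge. In both of our settings the one-dimensional marginals of $x$ have bounded moments of every order. H\"older's inequality then gives, with $C$ independent of $d$,
\begin{equation}\label{eq:holder}
\begin{gathered}
\E\prod_{l\le s}\ip{a_l,x}^2\le C\prod_l\|a_l\|^2,\qquad
\E\Big[\|x\|^2\prod_{l\le s}\ip{a_l,x}^2\Big]\le Cd\prod_l\|a_l\|^2,\\
\Big\|\E\Big[\1_y\,x\prod_{l\le s}\ip{a_l,x}\Big]\Big\|\le C\prod_l\|a_l\|.
\end{gathered}
\end{equation}
In particular, each $v_\tau$ and $t_\tau$ is bounded independently of $d$.

\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1} Estimating learnability from tree densities

\smallskip
\textbf{Input:} $n$ examples, a family $\cP$, a function $\Phi$ on $\cP$, and parameters $m,\delta$.
\begin{itemize}
\item For each tree with $|\tau|\le m$, let $\hat t_\tau$ be the average of the product in~\eqref{eq:density} over all assignments of distinct examples to the vertices. Let $\tilde t_\tau$ be the nearest multiple of $\delta/4$.
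\item Let $\mathcal C=\{Q\in\cP:\ |t_\tau(Q)-\tilde t_\tau|\le\delta/2\text{ for all }|\tau|\le m\}$.
\end{itemize}
\textbf{Output:} $\frac12(\inf_{\mathcal C}\Phi+\sup_{\mathcal C}\Phi)$, or $0$ if $\mathcal C$ is empty.
}}
\end{center}

\begin{proposition}\label{prop:var}
The statistic $\hat t_\tau$ is unbiased, and $\Var[\hat t_\tau]\le C\sum_{s=1}^{|\tau|}d^{s-1}/n^s$. Suppose that $|\Phi(P)-\Phi(Q)|\le\omega$ for all $P,Q\in\cP$ whose densities agree to within $\delta$ on trees with at most $m$ vertices. Then Algorithm~1 has error at most $\omega/2$ with probability $2/3$ once $n\ge C_{m,\delta}\,d^{1-1/m}$.
\end{proposition}

\begin{proof}
Unbiasedness is immediate. For a nonempty set $S$ of vertices, let $h_S$ be the conditional expectation of the product in~\eqref{eq:density} given the examples at $S$. Root the tree at a vertex of $S$. Working up from the leaves, assign to each non-root vertex $v$ a vector $a_v$. If $v\in S$, set $a_v=\1_{c_v}x_v\prod_u\ip{a_u,x_v}$, where $u$ ranges over the children of $v$. If $v\notin S$, let $a_v$ be the expectation of this expression over $(x_v,y_v)$.

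The vectors of siblings are independent. By~\eqref{eq:holder}, $\E\|a_v\|^2$ is at most $Cd\prod_u\E\|a_u\|^2$ if $v\in S$, and at most $C\prod_u\E\|a_u\|^2$ otherwise. At the root, $\E h_S^2\le C\prod_u\E\|a_u\|^2$. Hence $\E h_S^2\le Cd^{|S|-1}$.

Two assignments that share exactly $s\ge1$ examples therefore have covariance at most $Cd^{s-1}$, and such pairs form an $O(n^{-s})$ fraction of all pairs. This proves the variance bound. If $n\ge Ld^{1-1/m}$ with $L\ge m$, the variance is $O(1/L)$. For large $L$, Chebyshev's inequality puts the true distribution in $\mathcal C$ with probability $2/3$, and $\Phi$ varies by at most $\omega$ on $\mathcal C$.
\end{proof}

\noindent\textbf{Every exponent occurs:} Let $Y=\{\pm1\}$ and $m\ge2$. Let $\Phi$ be a small constant multiple of the density of the star with $m$ vertices, all colored $+1$. Changing one vertex at a time and applying Cauchy--Schwarz shows that $\Phi$ is admissible, and clearly $\omega_m(\Phi)=0$. For labelings that depend only on the first coordinate $\xi$ of $x$, we have $t_\tau=\prod_v\E[\1_{c_v}\xi^{\deg v}]$. Take $p_{+1}=\frac12+\frac14\sgn\,\xi$ and $q_{+1}=p_{+1}+b(\xi)$, where $|b|\le\frac14$, $\E[b(\xi)\xi^j]=0$ for $j\le m-2$, and $\E[b(\xi)\xi^{m-1}]$ is a positive constant. This pair shows that $\omega_{m-1}(\Phi)$ is bounded away from zero.

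\section{The Binary Classification Setting}

By Theorem~\ref{thm:gap}, both corollaries reduce to computing a gap.

\begin{proof}[Proof of Corollary~\ref{cor:half}]
We show that $\Gamma(\cA)=2\eps_*$. Let $\lambda=\sqrt{2\ln2}$ and $z\sim N(0,1)$. Then $\E[|z|;|z|>\lambda]=\frac12\E|z|$, and consequently
\begin{equation}\label{eq:lambda}
\E\big|1-|z|/\lambda\big|=1-2\Pr[|z|>\lambda]=4\eps_*.
\end{equation}
For the lower bound, let $y=\sgn\,z$ when $|z|\le\lambda$ and $y=-\sgn\,z$ otherwise. Then $\E z=\E[yz]=0$, so $V=\{0\}$ is saturated. Here $\opt(P_V)=\frac12$ and $\opt(P)\le\Pr[|z|>\lambda]=\frac12-2\eps_*$.

For the upper bound, put $\rho(s)=\E|z+s|/\E|z|$. We claim that for every real $s$,
\begin{equation}\label{eq:cx}
\E\Big|1-\frac{|z+s|}{\lambda\rho(s)}\Big|\le4\eps_*.
\end{equation}
This is an instance of the cut criterion of~\cite{KN}. Let $s\neq0$, so that $\rho=\rho(s)>1$. The variables $|z+s|/\rho$ and $|z|$ have equal means, and their densities $f_1,f_0$ satisfy
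\[
f_1(u)/f_0(u)=\rho e^{-s^2/2}\cosh(\rho su)\,e^{-(\rho^2-1)u^2/2}.
\]
The logarithm of this ratio is concave in $u^2$ and tends to $-\infty$. So $\{f_1\ge f_0\}$ is a bounded interval. Let $L$ be the affine function that agrees with the convex function $\varphi(u)=|1-u/\lambda|$ at the endpoints of this interval. Then $(\varphi-L)(f_1-f_0)\le0$ everywhere and $\int L(f_1-f_0)=0$. Together with~\eqref{eq:lambda}, this gives~\eqref{eq:cx}.

Now let $V$ be saturated for $P$. Then $x_V$ and $x_{V^\perp}$ are uncorrelated, hence independent. A halfspace that is not a function of $x_V$ can be written as $\sgn(z+s)$, where $z\sim N(0,1)$ is linear in $x_{V^\perp}$ and $s$ is affine in $x_V$. Saturation gives $\E[yz/\rho(s)]=0$, so
\[
\E[y\,\sgn(z+s)]=\E\Big[y\Big(\sgn(z+s)-\frac{z+s}{\lambda\rho(s)}\Big)\Big]+\E\Big[y\,\frac{s}{\lambda\rho(s)}\Big].
\]
The first term is at most $4\eps_*$, by~\eqref{eq:cx} conditionally on $s$. The function $s/(\lambda\rho(s))$ is odd and is bounded by $\E|z|/\lambda<1$. It is nondecreasing, because $\E|1+z/s|$ is nonincreasing for $s>0$. It is therefore an average of functions $\sgn(s-t)$ with $t\in[-\infty,\infty]$, and the second term is at most $1-2\,\opt(P_V)$. Thus $1-2\,\opt(P)\le4\eps_*+1-2\,\opt(P_V)$, as required.
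\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Both families are label models, with $W(P)$ spanned by $w$. Indeed, each condition survives projection onto any $V\ni w$, and the Bayes classifier is a halfspace in $\ip{w,x}$. For weak closure, pass to a subsequence along which $w$ converges and, in case (a), $g$ converges at all continuity points of its limit (Helly's theorem). Tested against bounded continuous nonnegative functions of $x$, each condition passes to the limit, since the limiting marginal gives no mass to hyperplanes.

It remains to show that both gaps vanish. Let $V$ be saturated, and put $a=\ip{w,x_V}$ and $c=\ip{w,x_{V^\perp}}$. Then $\E[c\mid a,y]=0$.

(a) We have $\E[(g(a+c)-g(a))c]=\E[yc]-\E[g(a)c]=0$, and the integrand is nonnegative. So $\E[y\mid x]=g(a)$ almost surely, and the Bayes classifier is a halfspace in $x_V$.

(b) We have $(1-2\beta)\E[\,|a+c|\mid a]\le\E[y(a+c)\mid a]\le|a|$, so $\E[\,|c|\mid a]\le C|a|$. This rules out $w\perp V$. If also $w\notin V$, then $(a,c)$ has a centered log-concave density, which is bounded below near the origin. Hence $\E[|c|;|a|\le t]=\Omega(t)$ as $t\to0$. But the same quantity is at most $Ct\Pr[|a|\le t]=O(t^2)$. Therefore $w\in V$, and $\opt(P_V)=\opt(P)$.
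\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:trees}, Sufficiency of Tree Densities}

\noindent\textbf{Theorem~\ref{thm:trees}.} \emph{If $p_y,q_y\ge\eta$ and $t_\tau(P)=t_\tau(Q)$ for $|\tau|\le m$, then $\TV(\mu_P^n,\mu_Q^n)^2\le C(n^{m+1}/d^m+n/d)$.}

\medskip
We may assume that $d$ is large and $1\le n\le d^{m/(m+1)}$, as otherwise the bound is trivial. Put $N=2n$ and $\alpha=n/d$. Constants may depend on $m,\eta,|Y|$ and on the orders of the tensors involved.

Fix $\theta\in[0,1]$, and let $P_\theta=(1-\theta)P+\theta Q$, with label probabilities $p^\theta_y\ge\eta$. Draw $(z_i,y_i)$ independently from $P_\theta$, draw an independent uniformly random orthogonal matrix $U$, and set $x_i=Uz_i$. Let $\cF_j$ be generated by $(x_i,y_i)_{i\le j}$. Note that $x_1,x_2,\ldots$ are independent draws from $\sigma$, and that without the labels they are independent of $U$.

For a tensor $T\in(\R^d)^{\otimes j}$, let $\|T\|$ be its Euclidean norm and $\tr_{ab}T$ its trace over indices $a$ and $b$. Define
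\[
\|T\|_*^2=\|T\|^2+\sum_{a<b}\|\tr_{ab}T\|^2,\qquad \nu(T)=\E\big\|\E[U^{\otimes j}T\mid\cF_N]\big\|^2.
\]
Say that $T$ \emph{vanishes to order $w$} if $\ip{T,v_{\tau_1}(P_\theta)\otimes\cdots\otimes v_{\tau_j}(P_\theta)}=0$ whenever $\sum_i|\tau_i|<w$. For $j=0$ and $w\ge1$ this means that $T=0$.

The proof rests on two propositions. The first bounds the Fisher information in terms of a single example.

\begin{proposition}\label{prop:fisher}
Let $s(z,y)$ be bounded, with mean zero under $P_\theta$, and put $s_i=s(z_i,y_i)$. Then
\[
\E\Big(\E\Big[\sum_{i\le n}s_i\,\Big|\,\cF_n\Big]\Big)^2\le4n\,\E\big(\E[s_N\mid\cF_N]\big)^2.
\]
\end{proposition}

\begin{proof}
Let $G_j=\E[\sum_{i\le j}s_i\mid\cF_j]$, $I_j=\E G_j^2$, and $a=\E(\E[s_N\mid\cF_N])^2$. Since $s_j$ has mean zero and is independent of $\cF_{j-1}$, the sequence $G_j$ is a martingale and $\E[G_{j-1}s_j]=0$. For $j\le N$, Jensen's inequality and exchangeability give $\E(\E[s_j\mid\cF_j])^2\le a$. By exchangeability and Cauchy--Schwarz,
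\[
I_j=j\,\E[G_js_j]=j\,\E[(G_j-G_{j-1})s_j]\le j\sqrt{(I_j-I_{j-1})\,a}.
\]
Suppose $I_n>0$. Then for $n<j\le N$,
\[
\frac1{I_{j-1}}-\frac1{I_j}\ge\frac{I_j-I_{j-1}}{I_j^2}\ge\frac1{4n^2a}.
\]
Summing these $n$ inequalities gives $1/I_n\ge1/(4na)$.
\end{proof}

\begin{proposition}\label{prop:order}
If $T$ vanishes to order $w\le m$, then $\nu(T)\le C(\alpha^w+1/d)\|T\|_*^2$.
\end{proposition}

We prove Proposition~\ref{prop:order} in Section~\ref{sec:order}. First we collect three tools and deduce the theorem.

\medskip\noindent\textbf{Spherical harmonics.} Every $f\in L^2(\sigma)$ has an orthogonal expansion $f(z)=\sum_l\ip{H_l(f),z^{\otimes l}}$, with $H_l(f)$ symmetric and traceless. The $l$th term has squared norm $c_l\|H_l(f)\|^2$, where $c_l=l!\prod_{i<l}\frac d{d+2i}\in[1,l!]$. The tensor $c_lH_l(f)$ is the traceless part of $\int f(z)z^{\otimes l}d\sigma$. Since $\|z\|^2=d$, it follows that
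\begin{equation}\label{eq:H}
H_l(f)\text{ is a linear combination of the tensors }\int f(z)\,\mathrm{Sym}(z^{\otimes(l-2a)}\otimes I^{\otimes a})\,d\sigma,\quad 0\le a\le l/2.
\end{equation}

\noindent\textbf{Leaving out one example.} Let $\pi$ be the posterior of $U$ given $\cF_{N-1}$. For a function $g$ from the sphere to $(\R^d)^{\otimes j}$, put
\[
g_U(x)=U^{\otimes j}g(U^Tx),\qquad M(g)=\E\int\|\E_\pi\, g_U(x)\|^2\,d\sigma(x).
\]
Then $\sqrt M$ is a seminorm. Given $\cF_{N-1}$, the triple $(U,x_N,y_N)$ has law $\pi(dU)\,\sigma(dx)\,p_y^\theta(U^Tx)$. So for any bounded $\phi(z,y)$ with values in $(\R^d)^{\otimes j}$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E\big\|\E[U^{\otimes j}\phi(z_N,y_N)\mid\cF_N]\big\|^2
=\sum_y\E\int\frac{\|\E_\pi\,(\phi(\cdot,y)p^\theta_y)_U(x)\|^2}{\E_\pi\, p^\theta_y(U^Tx)}\,d\sigma
\le\frac1\eta\sum_yM\big(\phi(\cdot,y)\,p_y^\theta\big).
\end{equation}
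Suppose that a tensor $A$ is symmetric and traceless in $l$ of its indices, and that $g(z)$ is its contraction with $z^{\otimes l}$ over those indices. Because $\cF_{N-1}\subseteq\cF_N$,
\begin{equation}\label{eq:Mnu}
M(g)=c_l\,\E\|\E_\pi\, U^{\otimes(j+l)}A\|^2\le l!\,\nu(A).
\end{equation}

\noindent\textbf{High degrees.} Harmonics of large degree contribute almost nothing.

\begin{lemma}\label{lem:tail}
Let $g$ take values in $(\R^d)^{\otimes j}$ and have no harmonic components of degree below $J=(m+1)(j+4)$. Then $M(g)\le d^{-2}\int\|g\|^2d\sigma$ for large $d$.
\end{lemma}

\begin{proof}
Let $S$ be the span of $x_1,\ldots,x_{N-1}$, and let $\mathcal O$ be the group of orthogonal maps fixing $S$ pointwise. The posterior $\pi$ is invariant under $U\mapsto OU$ for $O\in\mathcal O$. So $G=\E_\pi g_U$ satisfies $G(Ox)=O^{\otimes j}G(x)$, and so does each of its harmonic components.

A homogeneous polynomial of degree $l$ is a sum of terms $q(x_S)\|x_{S^\perp}\|^{2a}Z_i(x_{S^\perp})$, with $Z_i$ harmonic of degree $i$. Grouping the terms by $i$ gives the decomposition into isotypic components of $\mathcal O$. The type $i$ does not occur in $(\R^d)^{\otimes j}$ when $i>j$: rotations of a plane in $S^\perp$ have a weight $i$ on that type, but only weights at most $j$ on $(\R^d)^{\otimes j}$. Let $\mathcal K_l$ be the space of spherical harmonics of degree $l$ that involve only types $i\le j$. Then each coordinate of $G$ lies in $\bigoplus_l\mathcal K_l$. If $\Lambda$ is the coordinatewise projection onto this sum, we get $G=\E_\pi\Lambda g_U$, and hence $M(g)\le\E\int\|\Lambda g_U\|^2d\sigma$.

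Counting terms gives $\dim\mathcal K_l\le d^{j+1}\binom{N+l}l$. The space of all harmonics of degree $l$ is irreducible under rotations, and has dimension at least $\binom{d-2+l}l$. The matrix $U$ is uniform and independent of $S$, and the factor $U^{\otimes j}$ in $g_U$ does not affect the norm of $\Lambda g_U$. By Schur's lemma, $\Lambda$ therefore retains in expectation at most a fraction
\[
d^{j+1}\prod_{i=1}^l\frac{N+i}{d-2+i}
\]
of the squared norm of the degree $l$ component. Every factor of the product is at most one, and the first $J$ are $O(d^{-1/(m+1)})$. For $l\ge J$ the fraction is thus $O(d^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Let $h=\lfloor m/2\rfloor$. The vectors $v_\tau$ with $|\tau|\le h$ have the same Gram matrix under $P$ and $Q$, since its entries are densities of trees with at most $m$ vertices. Rotating $Q$ does not change $\mu^n_Q$, so we may assume that $v_\tau(P)=v_\tau(Q)$ for $|\tau|\le h$. By induction using~\eqref{eq:rec}, these vectors also equal $v_\tau(P_\theta)$. We claim that
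\begin{equation}\label{eq:mixed}
\int(q_y-p_y)(z)\prod_i\ip{v_{\tau_i}(P_\theta),z}\,d\sigma=0\qquad\text{whenever }\sum_i|\tau_i|<m.
\end{equation}
If every $|\tau_i|\le h$, the integral is $t_\tau(Q)-t_\tau(P)$ for a tree with at most $m$ vertices. Otherwise suppose $|\tau_1|>h$. The tree $\tau'$ with root color $y$ and branches $\tau_2,\tau_3,\ldots$ then has at most $m-h-1\le h$ vertices, and the integral is $\ip{v_{\tau_1}(P_\theta),v_{\tau'}(Q)-v_{\tau'}(P)}=0$.

By~\eqref{eq:H} and~\eqref{eq:mixed}, each tensor $H_l(q_y-p_y)$ vanishes to order $m$. It is traceless and has norm at most one. Let $s(z,y)=(q_y(z)-p_y(z))/p^\theta_y(z)$. Applying~\eqref{eq:bayes}, then Lemma~\ref{lem:tail} and~\eqref{eq:Mnu}, and then Proposition~\ref{prop:order}, we get
\[
\E(\E[s_N\mid\cF_N])^2\le\frac1\eta\sum_yM(q_y-p_y)\le C\sum_y\sum_{l<4(m+1)}\nu\big(H_l(q_y-p_y)\big)+\frac C{d^2}\le C\Big(\alpha^m+\frac1d\Big).
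\]
For any event $A\in\cF_n$ we have $\frac{d}{d\theta}\mu^n_{P_\theta}(A)=\E[\1_A\sum_{i\le n}s_i]$. By Proposition~\ref{prop:fisher}, the square of this derivative is at most $Cn(\alpha^m+1/d)$. Integrating over $\theta\in[0,1]$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:order}}\label{sec:order}

Write $H_{y,l}=H_l(p_y^\theta)$, so that $\|H_{y,l}\|\le1$. Let $T[z]$ be the contraction of the first index of $T$ with a vector $z$. Let $T\circ H_{y,l}$ be the contraction of the first index of $T$ with one index of $H_{y,l}$, taken to be zero if $l=0$.

\begin{lemma}\label{lem:step}
For $T\in(\R^d)^{\otimes j}$ with $j\ge1$, and $J=(m+1)(j+3)$,
\[
\nu(T)\le C\alpha\sum_y\sum_{l\le J}\big(\nu(T\otimes H_{y,l})+\nu(T\circ H_{y,l})\big)+\frac Cd\|T\|_*^2.
\]
\end{lemma}

\begin{proof}
Let $Z=\E[U^{\otimes j}T\mid\cF_N]$. Now let $S$ be the span of $x_1,\ldots,x_N$, let $\Pi$ be the projection onto $S^\perp$, and put $D=d-N$. Projecting the first index onto $S$ and onto $S^\perp$ gives an orthogonal decomposition $Z=Z_\parallel+Z_\perp$.

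\emph{The part orthogonal to the data.} As in Lemma~\ref{lem:tail}, $Z$ is invariant under orthogonal maps that fix $S$ pointwise, and hence so is $Z_\perp$. Take an orthonormal basis $e_1,\ldots,e_D$ of $S^\perp$, and let $L_{pq}^{(b)}$ denote $e_pe_q^T-e_qe_p^T$ acting on index $b$. Differentiating the invariance gives $\sum_bL^{(b)}_{pq}Z_\perp=0$. Take the inner product with $L^{(1)}_{pq}Z_\perp$ and sum over $p<q$. The result is
\[
(D-1)\|Z_\perp\|^2+\sum_{b>1}\big(\ip{Z_\perp,X_{1b}Z_\perp}-\|\tr_{1b}Z_\perp\|^2\big)=0,
\]
where $X_{1b}$ projects indices $1$ and $b$ onto $S^\perp$ and swaps them. As $\|X_{1b}\|_{op}\le1$, we conclude that $(D-j)\|Z_\perp\|^2\le\sum_{b>1}\|\tr_{1b}Z_\perp\|^2$.

By Jensen's inequality, $\E\|\tr_{1b}Z_\perp\|^2$ is at most the expected squared norm of the contraction of indices $1,b$ of $T$ with $\Pi'=U^T\Pi U$. Here $\Pi'$ is a uniformly random projection of rank $D$. Its traceless part has mean zero and squared norm at most $d$, and is isotropic in the space of symmetric traceless matrices, whose dimension is at least $d$. So $\E\ip{B,\Pi'}^2\le(\tr B)^2+\|B\|^2$ for every matrix $B$. Summing over the remaining indices of $T$ gives $\E\|Z_\perp\|^2\le C\|T\|_*^2/d$.

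\emph{The part in the span of the data.} Since $N=o(d)$, the Gram matrix of $x_1,\ldots,x_N$ has least eigenvalue at least $d/2$, except with probability $e^{-\Omega(d)}$~\cite[Theorem 5.58]{Ver}. When it does, $\|Z_\parallel\|^2\le\frac2d\sum_i\|Z[x_i]\|^2$. In all cases $\|Z\|\le\|T\|$. Moreover $Z[x_i]=\E[U^{\otimes(j-1)}T[z_i]\mid\cF_N]$. By exchangeability and~\eqref{eq:bayes},
\[
\E\|Z_\parallel\|^2\le\frac{4\alpha}\eta\sum_yM\big(T[\cdot]\,p_y^\theta\big)+\frac{\|T\|^2}d.
\]
Split $p_y^\theta$ into its harmonics of degree $l\le J$ and a remainder. Multiplication by a linear function changes harmonic degrees by one, and $\|T[z]\|^2\le d\|T\|^2$. So by Lemma~\ref{lem:tail}, the product of $T[\cdot]$ with the remainder has $M\le\|T\|^2/d$. For $H=H_{y,l}$ with $l\le J$, we have on the sphere
\[
T[z]\,\ip{H,z^{\otimes l}}=(T\otimes H)^\circ[z^{\otimes(l+1)}]+\frac{ld}{d+2l-2}\,(T\circ H)[z^{\otimes(l-1)}].
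\]
Here $^\circ$ is the orthogonal projection onto tensors that are symmetric and traceless in the first index of $T$ together with the indices of $H$. The two contractions are over those indices and over the remaining indices of $H$, respectively. The identity holds because $\ip{a,z}f-\|z\|^2\partial_af/(d+2l-2)$ is harmonic whenever $f$ is harmonic and homogeneous of degree $l$.

The projection $^\circ$ commutes with rotations, so it does not increase $\nu$. By~\eqref{eq:Mnu}, the degree $l$ term has $M\le C(\nu(T\otimes H)+\nu(T\circ H))$. The triangle inequality for $\sqrt M$ completes the proof.
\end{proof}

We now prove Proposition~\ref{prop:order} by induction on $w$, for tensors of all orders at once. The cases $w=0$ and $j=0$ are trivial. Let $T$ vanish to order $w\ge1$, with $j\ge1$, and let $H=H_{y,l}$.

Both $T\otimes H$ and $T\circ H$ vanish to order $w-1$. For $T\otimes H$ this is immediate. For $T\circ H$, note that by~\eqref{eq:H} and~\eqref{eq:rec}, contracting $H$ with tree vectors $v_{\tau_1},\ldots,v_{\tau_{l-1}}$ gives a linear combination of tree vectors of size at most $1+\sum_i|\tau_i|$.

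Both tensors also have $\|\cdot\|_*\le C\|T\|_*$. A trace over two indices of $H$ is zero. A trace over two indices of $T$ has norm at most $\|T\|_*\|H\|$. Any contraction between $T$ and $H$ has norm at most $\|T\|\|H\|$.

Lemma~\ref{lem:step} and the induction hypothesis now give $\nu(T)\le C\big(\alpha(\alpha^{w-1}+1/d)+1/d\big)\|T\|_*^2$. The recursion has depth at most $m$, so only boundedly many tensor orders occur. \qed

\section{Proof of Theorem~\ref{thm:main}, the Minimax Error}\label{app:main}

\noindent\textbf{Theorem~\ref{thm:main}.} \emph{If $d\ge d_0$ and $Cd^{1-1/m}\le n\le cd^{1-1/(m+1)}$, then $|\err(n)-\frac12\omega_m(\Phi)|\le\eps$ for every admissible $\Phi$.}

\medskip
Algorithm~1 learns the densities approximately, while Theorem~\ref{thm:trees} needs them to agree exactly. The next proposition bridges the two.

\begin{proposition}\label{prop:repair}
For all $m$ and $\eta\in(0,1)$ there are $\delta,d_0>0$ such that the following holds for $d\ge d_0$. Let $P,Q$ be labelings with $|t_\tau(P)-t_\tau(Q)|\le\delta$ for $|\tau|\le m$. Then there are labelings $P',Q'$, within total variation distance $2\eta$ of $P,Q$ respectively, whose label probabilities are all at least $\eta/(2|Y|)$, and which satisfy $t_\tau(P')=t_\tau(Q')$ for $|\tau|\le m$.
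\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta$ with $\sqrt{2\eta}\le\eps/2$, and take $\delta$ from Proposition~\ref{prop:repair}. Labelings whose densities agree to within $\delta$ then satisfy $|\Phi(P)-\Phi(Q)|\le\omega_m+\eps$. Proposition~\ref{prop:var} gives the upper bound.

For the lower bound, take $P,Q$ with equal densities up to size $m$ and $|\Phi(P)-\Phi(Q)|\ge\omega_m-\eps$. The corresponding $P',Q'$ satisfy $|\Phi(P')-\Phi(Q')|\ge\omega_m-2\eps$. If $c$ is small, Theorem~\ref{thm:trees} gives $\TV(\mu_{P'}^n,\mu^n_{Q'})<1/3$. Since $\Phi$ is rotation invariant, an estimator with error below $\frac12\omega_m-\eps$ would distinguish these two laws with advantage $1/3$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
It suffices to consider a sequence of pairs $P,Q$ with $d\to\infty$ and $\delta\to0$, and to construct $P',Q'$ along a subsequence. Let $h=\lfloor m/2\rfloor$, and let $k$ be the number of rooted trees with at most $h$ vertices. Along a subsequence, the Gram matrices of the corresponding tree vectors under $P$ and under $Q$ converge to a common limit. Any $k$ vectors with Gram matrix $G$ can be rotated onto the columns of $G^{1/2}$ in $\R^k\subseteq\R^d$. So after rotating $P$ and $Q$ separately, we may assume that $v_\tau(P)$ and $v_\tau(Q)$ have a common limit $v^*_\tau\in\R^k$ for all $|\tau|\le h$.

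For $j\le h$, let $V_j$ be the span of the $v_\tau^*$ with $|\tau|\le j$. Let $\cL_w$ be the span of the products $\prod_i\ip{v^*_{\tau_i},x}$ with all $|\tau_i|\le h$ and $\sum_i|\tau_i|\le w$. We include the empty product when $w\ge0$, and set $\cL_{-1}=\{0\}$. These spaces do not depend on $d$. Define
\begin{align*}
\cT_1&=\mathrm{span}\{f(x)\ip{e,x}:\ f\in\cL_{j-1},\ e\perp V_j,\ 1\le j\le h\},\\
\cT_2&=\cL_{m-1}+\mathrm{span}\{f(x)\ip{e,x}:\ f\in\cL_{h-1},\ e\in\R^d\}.
\end{align*}

\emph{Linear conditions that force equal densities.} Suppose that $p_y'\perp\cT_1$ and $q_y'-p_y'\perp\cT_2$ in $L^2(\sigma)$, for all $y$. Then induction using~\eqref{eq:rec} gives $v_\tau(P')=v_\tau(Q')\in V_{|\tau|}$ for $|\tau|\le h$. Every tree with at most $m$ vertices can be rooted at a centroid, so that each branch has at most $h$ vertices. The product in~\eqref{eq:rec} then lies in $\cL_{m-1}$, and so $t_\tau(P')=t_\tau(Q')$.

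\emph{The conditions hold approximately for $P,Q$.} By~\eqref{eq:rec} and~\eqref{eq:holder}, for $f\in\cL_{j-1}$ and $j\le h$ the vectors $\E_P[\1_yf(x)x]$ and $\E_Q[\1_yf(x)x]$ converge in norm to the same element of $V_j$. Likewise $\E_P[\1_yf]-\E_Q[\1_yf]\to0$ for $f\in\cL_{m-1}$.

Each of $\cT_1,\cT_2$ is the orthogonal sum of a fixed finite-dimensional space of polynomials on $\R^k$ and the spaces $\cL_{h-1}\cdot\ip{e_s,x}$, over the coordinate vectors $e_s$ with $s>k$. On these summands the $L^2(\sigma)$ inner product converges, uniformly in $s$, to the nondegenerate Gaussian one. Also $\sum_{s>k}\E[\1_yf(x)\ip{e_s,x}]^2\to0$ for $f\in\cL_{h-1}$, under both $P$ and $Q$. It follows that the projection of $p_y$ onto $\cT_1$, and that of $q_y-p_y$ onto $\cT_2$, have $L^2$ norm $o(1)$.

\emph{Making them exact.} Replace $p_y$ by $(1-\eta)p_y+\eta/|Y|$, and do the same for $q_y$. The projections remain $o(1)$, because reflecting $e$ shows that constants are orthogonal to $\cT_1$.

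Spherical harmonics of degree $l$ satisfy $\|f\|_4\le3^{l/2}\|f\|_2$ in every dimension~\cite{Duo}. By H\"older's inequality, polynomials of degree at most $m$ therefore satisfy $\|f\|_2\le C_m\|f\|_1$. So the functional $f\mapsto\int fp_y\,d\sigma$ on $\cT_1$ has norm $o(1)$ with respect to $L^1$. By the Hahn--Banach theorem it is represented by a function of supremum norm $o(1)$. Subtract this function from $p_y$ for all labels but one, and define the last label probability so that the sum is one. This gives $p_y'\perp\cT_1$ for all $y$. In the same way, correct $q_y$ by a uniformly small function to obtain $q_y'-p_y'\perp\cT_2$. Far enough along the subsequence, $P'$ and $Q'$ have all the required properties.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}, Unknown Data Distributions}

We use three facts about the model class. First, $\opt$ is rotation invariant. Second, $\opt(P_V)\ge\opt(P)$, so $\opt$ is bounded on $\cA$ by its maximum in dimension zero. Third, appending independent coordinates to $x$ does not change $\opt$: condition on them and absorb them into the offset $b$.

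The tail bound makes each label model weakly compact in each dimension. It also ensures that moments converge along weakly convergent sequences, and that moments determine the law.

\subsection{The Upper Bound}

\begin{proposition}\label{prop:limit}
Let $P_i,Q_i\in\cP$ have arbitrary dimensions, and suppose that $t_\tau(P_i)-t_\tau(Q_i)\to0$ for every tree $\tau$. Then $\limsup_i\,(\opt(Q_i)-\opt(P_i))\le\Gamma(\cP)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
There is an $m$ such that $|\opt(P)-\opt(Q)|\le\Gamma(\cP)+2\eps$ for all $P,Q\in\cP$ whose densities agree to within $1/m$ on trees with at most $m$ vertices. Otherwise, counterexamples for $m=1,2,\ldots$ would contradict Proposition~\ref{prop:limit}. Now apply Proposition~\ref{prop:var} with $\delta=1/m$, letting $\mathcal C$ contain distributions of all dimensions. The statistics can be computed with $O(n^md)$ arithmetic operations. Since densities are bounded, the output is read from a finite table that does not depend on $d$.
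\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We start with a subsequence attaining the limit superior, and pass to further subsequences freely. We may assume that all tree densities converge, and hence so do all inner products of tree vectors. Choose vectors $v_\tau^*\in\ell^2$ with the limiting inner products, and let $\cV$ be their closed span. By the Gram matrix argument of Appendix~\ref{app:main} and diagonalization, we can embed the ambient spaces of $P_i$ and $Q_i$ isometrically in $\ell^2$ so that $v_\tau(P_i)\to v^*_\tau$ and $v_\tau(Q_i)\to v_\tau^*$ for every $\tau$. Two facts follow.
\begin{enumerate}
\item[(i)] Each fixed $a\in\cV$ is at distance $o(1)$ from the ambient space of $P_i$, and from that of $Q_i$.
\item[(ii)] Let $f$ be a polynomial in finitely many $\ip{a,x}$ with $a\in\cV$. Then $\E[\1_yf]$ has the same limit under $P_i$ and $Q_i$, and $\E_{P_i}[\1_yf\,x]$ converges in norm to an element of $\cV$.
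\end{enumerate}
Both hold by~\eqref{eq:rec} when the vectors $a$ are among the $v^*_\tau$. They extend to $\cV$ by multilinearity and~\eqref{eq:holder}.

\emph{Splitting the relevant subspace.} Let $w_{i,1},\ldots,w_{i,s}$ be an orthonormal basis of $W(P_i)$, where we may take $s\le r$ to be constant. We may assume that the projection of $w_{i,l}$ onto $\cV$ converges weakly to some $a_l\in\cV$. The residual $c_{i,l}=w_{i,l}-a_l$ then satisfies $\ip{c_{i,l},v}\to0$ for every $v\in\cV$.

Let $e_1,\ldots,e_p$ be an orthonormal basis of the span of the $a_l$. We may assume that the Gram matrix of $c_{i,1},\ldots,c_{i,s}$ converges, and we let $q$ be the rank of its limit. The top $q$ singular directions of the $c_{i,l}$ are orthonormal vectors $u_{i,1},\ldots,u_{i,q}$. They are linear combinations of the $c_{i,l}$ with bounded coefficients, and their span is within $o(1)$ of each $c_{i,l}$.

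The vectors $e_1,\ldots,e_p,u_{i,1},\ldots,u_{i,q}$ are asymptotically orthonormal. By (i), they are within $o(1)$ of the ambient space of $P_i$. Their span is within $o(1)$ of each $w_{i,l}$. We can therefore move them by $o(1)$ to an orthonormal frame in that ambient space whose span contains $W(P_i)$. The marginal of $P_i$ in this frame lies in $\cP$ and has optimal risk $\opt(P_i)$. We may assume that these marginals converge to some $P^*\in\cP$ on $\R^{p+q}\times Y$. Then $\opt(P_i)\to\opt(P^*)$.

\emph{The limit has a saturated subspace.} Let $V$ be the span of the first $p$ coordinates, and let $f$ be a polynomial in the $\ip{e_l,x}$. By (ii), $\ip{u_{i,l},\E_{P_i}[\1_yf\,x]}\to0$. Passing to the limit, $\E_{P^*}[\1_yf(x_V)\,x_{V^\perp}]=0$ for all polynomials $f$. By the tail bound, the Fourier transform $t\mapsto\E_{P^*}[\1_ye^{\sqrt{-1}\ip{t,x_V}}x_{V^\perp}]$ is real analytic. All its derivatives vanish at zero, so it vanishes identically. Thus $V$ is saturated for $P^*$.

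\emph{This subspace is also present in $Q_i$.} Using (i), move $e_1,\ldots,e_p$ by $o(1)$ to an orthonormal frame in the ambient space of $Q_i$. By (ii), the moments of the marginal of $Q_i$ in this frame converge to those of $P^*_V$, so the marginal converges weakly to $P^*_V$. Hence
\[
\limsup_i\opt(Q_i)\le\opt(P^*_V)\le\opt(P^*)+\Gamma(\cP)=\lim_i\opt(P_i)+\Gamma(\cP).\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}\label{prop:linear}
Let $(z,\xi)$ be a pair of random vectors with $z\in\R^k$, $\E\|z\|^4<\infty$ and $\E[z\mid\xi]=0$. Let $U$ be a uniformly random $k\times d$ matrix with orthonormal rows. Let $\mu$ be the law of the $n$ pairs $(U^Tz_i+(I-U^TU)g_i,\ \xi_i)$, where the $(z_i,\xi_i)$ are independent copies of $(z,\xi)$ and the $g_i\sim N(0,I_d)$ are independent. Let $\mu_0$ be the law of the pairs $(g_i,\xi_i)$. There is a $c>0$ such that $\TV(\mu,\mu_0)\le1/4$ whenever $d$ is large and $n\le cd$.
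\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
We may assume that $\Gamma(\cA)\ge2\eps$. Fix $P\in\cA$ and a saturated $V$ with $\opt(P_V)-\opt(P)>\Gamma(\cA)-2\eps$. Apply Proposition~\ref{prop:linear} in dimension $d-\dim V$, with $z=x_{V^\perp}$ and $\xi=(x_V,y)$. Under $\mu$, the examples come from a random rotation of $P$ with Gaussian coordinates appended. Every such distribution lies in $\cA$ and has optimal risk $\opt(P)$. Under $\mu_0$, they come from a member of $\cA$ with optimal risk $\opt(P_V)$. An estimator with error $\frac12\Gamma(\cA)-\eps$ would distinguish the two cases with advantage $1/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix $B>\max(1,\E\|z\|^4)$. Constants depend only on $B$ and $k$. Adding a little independent Gaussian noise to $z$ preserves the hypotheses, and total variation distance is lower semicontinuous under weak limits. So we may assume that $z$ has a density given $\xi$.

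With probability at least $0.99$ we have $\sum_i\E[\|z_i\|^4\mid\xi_i]\le100Bn$. Condition on such $\xi_1,\ldots,\xi_n$. The event $\mathcal E=\{\sum_i\|z_i\|^4\le10^4Bn\}$ then has probability at least $0.99$. Restrict the conditional law under $\mu$ of the $n$ vectors in $\R^d$ to $\mathcal E$, without renormalizing, and let $L$ be its density relative to the standard Gaussian. Writing $\E_0$ for Gaussian expectation, we have $\E_0L\ge0.99$ and
\[
\E_0L^2=\E\Big[\1_{\mathcal E}\1_{\mathcal E'}\prod_iK_R(z_i,z_i')\Big].
\]
Here primes denote copies that are independent given the $\xi_i$, and $R=UU'^T$. The function $K_R$ is the density of $(Ug,U'g)$ relative to $N(0,I_{2k})$, for $g\sim N(0,I_d)$. In the singular bases of $R$, with singular values $\rho_a$,
\[
K_R(z,z')=\Delta^{-1/2}\exp\sum_a\frac{2\rho_az_az_a'-\rho_a^2(z_a^2+z_a'^2)}{2(1-\rho_a^2)},\qquad\Delta=\det(I-R^TR).
\]
The exponent is at most $(\|z\|^2+\|z'\|^2)/4$. It is also at most $z^TR(I-R^TR)^{-1}z'$.

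Fix $R$ and let $\rho=\|R\|_{op}$. If $\rho>1/2$, the first bound shows that on $\mathcal E\cap\mathcal E'$ the product is at most $\Delta^{-n/2}e^{Cn\rho^2}$. If $\rho\le1/2$, put $\zeta_i=z_i^TR(I-R^TR)^{-1}z_i'$. These variables are independent and have mean zero. They satisfy $\sum_i\E\zeta_i^2\le Cn\rho^2$, and also $\sum_i\zeta_i^2\le Cn\rho^2$ on $\mathcal E\cap\mathcal E'$. The inequality $e^{t-t^2/2}\le1+t+t^2/2$ now gives
\[
\E\big[\1_{\mathcal E}\1_{\mathcal E'}e^{\sum_i\zeta_i}\mid R\big]\le e^{Cn\rho^2/2}\prod_i(1+\E\zeta_i^2/2)\le e^{Cn\rho^2}.
\]
Since $e^{\rho^2}\le1/\Delta$, the two cases together give $\E_0L^2\le\E\Delta^{-C'n}$.

The matrix $R$ is distributed as a $k\times k$ corner of a uniformly random orthogonal matrix. Its density on $\{\|R\|_{op}<1\}$ is proportional to $\Delta^a$ with $a=(d-2k-1)/2$~\cite[Chapter 7]{Eaton}. Rescale $R$ by $\sqrt a$ and use $\Delta\le e^{-\tr R^TR}$ for dominated convergence. This shows that $\int\Delta^a\,dR\sim(\pi/a)^{k^2/2}$ as $a\to\infty$. Hence
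\[
\E_0L^2\le(1+o(1))(1-C'n/a)^{-k^2/2}\le1.01
\]
for $n\le cd$ with $c$ small. Thus $\E_0(L-1)^2\le0.03$. Accounting for the two discarded events, $\TV(\mu,\mu_0)\le\frac12\sqrt{0.03}+0.02<1/4$.
\end{proof}

\end{document}
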